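# The Optimal Constant for Higher Dimensional Co-Clustering

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Related Work
3. Contribution of this Paper
4. Other questions on Co-Clustering

## 1 Introduction

Many data sets are indexed by three or more kinds of objects. A table of sales, for example, has one entry for every product, shop and week. To summarize it we may group the products, the shops and the weeks so that sales are nearly constant on each product of three groups. The simplest method solves one ordinary clustering problem per dimension and combines the answers.

Praveen Kumar and Gurjar [KG08] proved that in three dimensions this method turns an $\alpha$-approximation for ordinary clustering into a $5\alpha$-approximation under every $\ell_p$ norm. We find the smallest constant that can replace 5, and we do the same in every dimension $d\ge3$. The constant is

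$$\rho_d=\frac1{2^{1/d}-1}=\sum_{j=0}^{d-1}2^{j/d}.$$

Thus $\rho_3=3.847\ldots$, and $\rho_d<d/\ln 2<1.443\,d$. We prove that the method is a $\rho_d\alpha$-approximation for all real inputs and all $1\le p\le\infty$ (Theorem 3). For $p=1$ the bound is tight as $\alpha\to1$. Moreover, when $p=1$ and the numbers of clusters are part of the input, achieving ratio $\rho_d-\epsilon$ is NP-hard, even if $(1+\epsilon)$-approximate clusterings of all the dimensions are supplied (Theorem 9).

### 1.1 Co-Clustering

The input is an array $A\in\mathbb R^{n_1\times\cdots\times n_d}$ and integers $k_1,\dots,k_d$. A *co-clustering* $\mathcal I=(\mathcal I_1,\dots,\mathcal I_d)$ consists of a partition $\mathcal I_i$ of $[n_i]=\{1,\dots,n_i\}$ into at most $k_i$ clusters, for each $i$. Its *blocks* are the sets $I_1\times\cdots\times I_d$ with $I_i\in\mathcal I_i$. Writing $|||\cdot|||_p$ for the entrywise $\ell_p$ norm, put

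$$\mathrm{cost}(\mathcal I)=\min\{|||A-B|||_p: B\text{ is constant on every block}\}.$$

Let OPT be the least cost of a co-clustering.

The *one-sided cost* $\mathrm{cost}_i(\mathcal I_i)$ is the cost obtained by using $\mathcal I_i$ in dimension $i$ and singletons in all other dimensions. Minimizing it is the $k$-means$_p$ problem on the $n_i$ slices of $A$. Its minimum $\mathrm{OPT}_i$ is at most OPT, because refining a partition never increases the cost. We call $\mathcal I_i$ *$\alpha$-approximate* if $\mathrm{cost}_i(\mathcal I_i)\le\alpha\,\mathrm{OPT}_i$. All our ratios refer to the norm and not to its $p$-th power.

## 2 Related Work

Our starting points are a theorem of Anagnostopoulos, Dasgupta and Kumar and its extension by Praveen Kumar and Gurjar.

**Theorem 1** ([ADK12]). *For $d=2$, any two $\alpha$-approximate one-sided partitions form a co-clustering of cost at most $3\alpha\,\mathrm{OPT}$.*

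**Theorem 2** ([KG08]). *For $d=3$, any three $\alpha$-approximate one-sided partitions form a co-clustering of cost at most $5\alpha\,\mathrm{OPT}$.*

Repeating the argument of [KG08] gives $(2d-1)\alpha$ in dimension $d$. Jegelka, Sra and Banerjee [JSB09] treated general $d$. They obtained $2d\alpha$ when the cost is a sum of distances in a metric, which includes $p=1$. For $p=2$ they obtained a factor that in our normalization is $\sqrt d\,\alpha$, with $d$ padded to a power of two. Our improvement concerns the other values of $p$.

Puolamäki, Hanhijärvi and Garriga [PHG08] proved the ratio $1+\sqrt2=\rho_2$ for $d=2$, $p=1$ and entries in $\{0,1\}$. We use their reduction to an inequality on a single block. One of their extremal blocks is a rectangle of ones covering half the area, and our constant comes from the $d$-dimensional box of half the volume. Their proof is a swapping argument for 0–1 matrices, whereas ours is an induction on the dimension followed by separate arguments for $p>1$.

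## 3 Contribution of this Paper

### 3.1 Higher dimensional Co-Clustering

We analyse the following algorithm, which is that of [JSB09]. For $d=3$ it is `Co-Cluster3` of [KG08] with the subroutine calls expanded.

---

**Algorithm 1** `Co-Cluster`$(A,k_1,\dots,k_d)$

**Require:** An array $A$, cluster numbers $k_1,\dots,k_d$, and an $\alpha$-approximation algorithm for $k$-means$_p$.

**Ensure:** A co-clustering of $A$.

1: For each $i$, compute an $\alpha$-approximate partition $\hat{\mathcal I}_i$ of dimension $i$.

2: **return** $\hat{\mathcal I}=(\hat{\mathcal I}_1,\dots,\hat{\mathcal I}_d)$

---

### 3.2 Proof of correctness of the algorithm `Co-Cluster`

**Theorem 3.** *For every $d\ge3$ and $1\le p\le\infty$, `Co-Cluster` returns a co-clustering of cost at most $\rho_d\,\alpha\,\mathrm{OPT}$. In three dimensions the ratio is $(1+2^{1/3}+2^{2/3})\alpha<3.848\,\alpha$.*

The theorem follows from an inequality on one block. Let $X=X_1\times\cdots\times X_d$ be a product of finite sets. Expectations and the norms $\|\cdot\|_p$ refer to the uniform probability measure on $X$. Let $f,g_1,\dots,g_d:X\to\mathbb R$, where **$g_i$ does not depend on $x_i$**. Define

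$$D_p=\min_{c\in\mathbb R}\|f-c\|_p,\qquad \delta_p=\Big(\frac1d\sum_{i=1}^d\|f-g_i\|_p^p\Big)^{1/p}.$$

**Proposition 4.** *If $d\ge3$ and $1\le p<\infty$, then $D_p\le\rho_d\,\delta_p$.*

*Proof of Theorem 3.* Let $p<\infty$, let $\mathcal I$ be any co-clustering, and let $B_i$ attain $\mathrm{cost}_i(\mathcal I_i)$. On a block of $\mathcal I$, the array $B_i$ does not depend on the $i$-th index. Apply Proposition 4 on that block with $f=A$ and $g_i=B_i$. Take $p$-th powers, multiply by the size of the block and sum over blocks. This gives

$$\mathrm{cost}(\mathcal I)^p\le\frac{\rho_d^p}{d}\sum_i\mathrm{cost}_i(\mathcal I_i)^p .$$

Hence $\mathrm{cost}(\mathcal I)\le\rho_d\max_i\mathrm{cost}_i(\mathcal I_i)$. Letting $p\to\infty$ with $\mathcal I$ fixed gives the same bound for $p=\infty$. Finally, $\mathrm{cost}_i(\hat{\mathcal I}_i)\le\alpha\,\mathrm{OPT}_i\le\alpha\,\mathrm{OPT}$. □

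We prove Proposition 4 first for Boolean functions with $p=1$, and then for three ranges of $p$. For $t\ge1$, the quantity $d(t^{1/d}-1)$ is nonincreasing in $d$. Taking $t=2$ and using $\rho_3>3.84$, we get

$$\rho_d\ge1.28\,d\qquad(d\ge3).\tag{1}$$

#### Boolean functions

For $d\ge1$ and $\mu\in[0,1]$, put

$$\Phi_d(\mu)=d\,m\,(m^{-1/d}-1),\qquad\text{where } m=\max(\mu,1-\mu).$$

On $[1/2,1]$ the derivative is $(d-1)\mu^{-1/d}-d$. It is nonincreasing, and it is negative because $2^{1/d}\le1+1/d$. So $\Phi_d$ is concave on $[0,1]$, symmetric about $1/2$, and zero at both ends. Also

$$\Phi_{d+1}(\mu)\le\Phi_d(\mu)\le\Phi_1(\mu)=\min(\mu,1-\mu).$$

**Lemma 5.** *Let $d\ge1$. If $f,g_1,\dots,g_d$ take values in $\{0,1\}$, then $\sum_i\mathbb E|f-g_i|\ge\Phi_d(\mathbb Ef)$.*

When $\mathbb Ef\ge1/2$ and all $g_i\ge f$, this follows from the Loomis–Whitney inequality [LW49]. Here the $g_i$ may err in both directions.

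*Proof.* Put $\mu=\mathbb Ef$. For $d=1$ the function $g_1$ is constant, and the claim is clear.

Let $d\ge2$. Write $\Phi=\Phi_{d-1}$ and $c=\mathbb Eg_d$, and let $r(y)$ be the mean of $f$ on the slice $x_d=y$. The mean of $g_d$ on every such slice is $c$. Applying the induction hypothesis to each slice gives

$$\sum_i\mathbb E|f-g_i|\ge\mathbb E_yF(r(y)),\qquad F(r)=\Phi(r)+|r-c|.$$

After complementing all the functions if necessary, we may assume $\mu\le c$. We may also assume $c>0$, since otherwise $\mu=0$.

Consider the affine function $H(r)=c-r+r\Phi(c)/c$. It agrees with $F$ at $0$ and at $c$. We have $H(1)\le F(1)$, because $\Phi(c)\le\min(c,1-c)\le2c(1-c)$. As $F$ is concave on $[0,c]$ and on $[c,1]$, it follows that $F\ge H$. Therefore $\mathbb E_yF(r(y))\ge H(\mu)$. Note that $H$ is nonincreasing, since $\Phi(c)\le c$.

If $c\le1/2$, then $H(\mu)\ge H(c)=\Phi(c)\ge\Phi_d(c)\ge\Phi_d(\mu)$.

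If $c>1/2$, put $s=\max(\mu,1/2)$. The AM–GM inequality gives

$$H(\mu)\ge H(s)=s\Big(\frac cs+(d-1)c^{-1/(d-1)}-d\Big)\ge s\,(d\,s^{-1/d}-d)=\Phi_d(s)\ge\Phi_d(\mu).\qquad□$$

For $\mu\le1/2$, concavity gives $\Phi_d(\mu)\ge2\mu\,\Phi_d(1/2)=d\mu/\rho_d$. Now let $U\ge0$ satisfy $\Pr[U>0]\le1/2$, and let $V_i\ge0$ not depend on $x_i$. Apply Lemma 5 to the indicators of $\{U>t\}$ and $\{V_i>t\}$, and integrate over $t>0$. We obtain

$$\frac1d\sum_i\mathbb E|U-V_i|\ge\frac{\mathbb EU}{\rho_d}.\tag{2}$$

#### The range $4/3\le p\le2$

The next lemma interpolates the martingale proof of the Efron–Stein inequality [ES81].

**Lemma 6.** *For $1\le p\le2$ we have $D_p\le(2d-1)^{2/p-1}d^{1-1/p}\,\delta_p$.*

*Proof.* Let $P_j$ be conditional expectation given $x_1,\dots,x_j$. Regard a tuple $e=(e_1,\dots,e_d)$ of functions on $X$ as one function on the uniform probability space $[d]\times X$. Set

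$$Te=P_1e_1+\sum_{j=2}^d(P_j-P_{j-1})e_j .$$

The $d$ operators in this sum are mutually orthogonal projections, so $\|Te\|_2\le\sqrt d\,\|e\|_2$. Also $\|Te\|_1\le\|e_1\|_1+2\sum_{j\ge2}\|e_j\|_1$. If $e_j=f-g_j$ for all $j$, then $Te=f-\mathbb Eg_1$.

Let $\bar T$ be the average of this construction over the $d$ cyclic orders of the coordinates. Its norm is at most $2d-1$ on $L_1$ and at most $\sqrt d$ on $L_2$. By the Riesz–Thorin theorem, its norm on $L_p$ is at most $(2d-1)^{2/p-1}d^{1-1/p}$. For $e_j=f-g_j$, the function $\bar Te$ differs from $f$ by a constant, and $\|e\|_p=\delta_p$. □

#### The range $1\le p\le4/3$

Near $p=1$, Lemma 6 gives only about $2d-1$. We therefore combine (2) with the case $p=2$ of Lemma 6, which prevents all the errors from being small relative to the entries.

**Lemma 7.** *For $d\ge3$ and $1\le p\le4/3$ we have $D_p\le\rho_d\,\delta_p$.*

*Proof.* Write $\rho=\rho_d$ and $p=1+\eta$, so that $0\le\eta\le1/3$. Subtract a median of $f$ from $f$ and from every $g_i$. For real $a,b$,

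$$|a-b|^p\ge|a_+-b_+|^p+|a_--b_-|^p,$$

so the positive and negative parts can be treated separately. For either sign put $U=f_\pm^p$ and $V=(g_i)_\pm^p$. Here $i\in[d]$ is uniformly random, and expectations now include $i$. We have $\Pr[U>0]\le1/2$. Unless $U=0$, in which case there is nothing to prove, scale so that $\mathbb EU=1$.

Define $c_s=|U^{1/s}-V^{1/s}|^s$. We must show that $\mathbb Ec_p\ge\rho^{-p}$.

By Cauchy–Schwarz, $(\mathbb E\sqrt U)^2\le1/2$, so $\mathrm{Var}\sqrt U\ge1/2$. Inequality (2), and Lemma 6 applied to $\sqrt U$ with exponent 2, now give

$$\mathbb Ec_1=\frac1{\rho\lambda}\ \text{ for some }\lambda\in(0,1],\qquad \mathbb Ec_2\ge\frac1{2d}.\tag{3}$$

*Step 1: a pointwise estimate.* Where $U\ne V$, put

$$z=\Big(\frac{\min(U,V)}{\max(U,V)}\Big)^{1/4},\qquad \tau=1-\frac{c_2}{c_1}=\frac{2z^2}{1+z^2},\qquad y=\frac{\tau}{1-\tau}=\frac{2z^2}{1-z^2}.$$

Then $\ln c_s=\ln\max(U,V)+s\,G(1/s)$, where $G(t)=\ln(1-z^{4t})$ is concave on $t>0$. The perspective of a concave function is concave, so $\ln c_s$ is concave in $s$. Comparing $s=p$ with $s=1$ and $s=4/3$ gives

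$$\ln\frac{c_1}{c_p}\le\eta\Lambda,\qquad\text{where }\Lambda=3\ln\frac{c_1}{c_{4/3}}=\ln\frac{(1-z^4)^3}{(1-z^3)^4}.\tag{4}$$

Using $(1+z)^2(1+z^2)=(1+z+z^2)^2-z^2$, we find

$$\Lambda=\ln(1+y)+2\ln\Big(1-\frac{z^2}{(1+z+z^2)^2}\Big)\le\ln(1+y)-\frac29\tau .$$

The inequality uses $\ln(1-t)\le-t$ and $(1+z+z^2)^2\le3\cdot\frac32(1+z^2)$.

Next, $\ln(1+y)=\tau\kappa(y)$, where

$$\kappa(y)=\Big(1+\frac1y\Big)\ln(1+y)=1+\int_0^1\ln(1+ty)\,dt,\qquad\kappa(0)=1.$$

The integral shows that $\kappa$ is concave, and that $\kappa(y)\le\ln r+\kappa(y/r)$ for $r\ge1$. The tangent to $\kappa$ at $42$ has intercept $\frac{22}{21}\ln43-1<2.95$ and slope $\frac1{42}-\frac{\ln43}{42^2}<0.022$. Take $r=\rho/3.84$, which is at least 1 by (1). Since $\tau\le1$ and $2.95-2/9<2.73$, we get

$$\Lambda\le\ln r+2.73\,\tau+0.022\,\frac{\tau y}{r}.\tag{5}$$

*Step 2: averaging.* Let $\mathbb E'$ denote expectation under the probability measure with density $c_1/\mathbb Ec_1$. By (3) and (1),

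$$\mathbb E'\tau=1-\frac{\mathbb Ec_2}{\mathbb Ec_1}\le1-0.64\lambda=0.36+0.64(1-\lambda).$$

Also $c_1\tau y=4\min(U,V)\le4U$, so $\mathbb E'[\tau y]\le4\rho\lambda\le15.36\,r$. Substituting in (5), and using $\ln3.84>1.34$, gives

$$\mathbb E'\Lambda\le\ln r+1.33+1.75(1-\lambda)\le\ln\rho+3\ln(1/\lambda).$$

By (4) and Jensen's inequality,

$$\mathbb Ec_p=\frac1{\rho\lambda}\,\mathbb E'\frac{c_p}{c_1}\ge\frac1{\rho\lambda}\,e^{-\eta\,\mathbb E'\Lambda}\ge\rho^{-p}\lambda^{3\eta-1}\ge\rho^{-p}.\qquad□$$

#### The range $p\ge2$

Here we use duality. For a function $w$ on $X$, let $w^{\le j}$ and $w^{>j}$ be its conditional expectations given the first $j$ and the last $d-j$ coordinates. These two functions are independent random variables.

We need an inequality of Latała and Oleszkiewicz ([LO00], Lemma 5 with $\varphi(t)=t^q$). If $w\ge0$, $\mathbb Ew=1$ and $1<q\le2$, then

$$\mathbb E(w^{\le j})^q+\mathbb E(w^{>j})^q\le\mathbb Ew^q+1.\tag{6}$$

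For the same $q$, the function $(y+z)^q-y^q-z^q$ is concave in each of $y,z\ge0$ separately. So for independent $Y,Z\ge0$ of mean 1, two applications of Jensen's inequality give

$$\mathbb E(Y+Z)^q\le\mathbb EY^q+\mathbb EZ^q+2^q-2.\tag{7}$$

**Lemma 8.** *For $2\le p<\infty$ we have $D_p\le(1+\sqrt2\,(d-1))\,\delta_p$.*

*Proof.* Let $q=p/(p-1)$. We may assume that $f$ is not constant and, after a translation, that $D_p=\|f\|_p$. Then $\mathrm{sgn}(f)|f|^{p-1}$ has mean zero. Scale it to a function $h$ whose positive part $u$ and negative part $v$ both have mean 1. We have

$$\mathbb E[hf]=\|h\|_qD_p,\qquad S:=\|h\|_q^q=\mathbb Eu^q+\mathbb Ev^q\ge2.$$

For $0\le j\le d$ define

$$\phi_j=u^{>j}v^{\le j}-v^{>j}u^{\le j},\qquad \psi_j=(u^{>j}+v^{\le j})-(v^{>j}+u^{\le j}).$$

Both sequences start at $h$ and end at $-h$. In both, terms $j-1$ and $j$ become equal when averaged over $x_j$. We claim that one of the two sequences has all its $q$-norms at most $\sqrt2\,\|h\|_q$.

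Fix $j$. Write the $q$-th moments of $u^{>j},u^{\le j},v^{>j},v^{\le j}$ as $1+a,\ 1+a',\ 1+b,\ 1+b'$. The numbers $a,a',b,b'$ are nonnegative. By (6), $1+a+a'\le\mathbb Eu^q$ and $1+b+b'\le\mathbb Ev^q$. Since $|y-z|^q\le y^q+z^q$ for $y,z\ge0$, independence and (7) give

$$\|\phi_j\|_q^q\le(1+a)(1+b')+(1+b)(1+a')\le1+(1+a+a')(1+b+b')\le1+\frac{S^2}4,$$

$$\|\psi_j\|_q^q\le4+a+a'+b+b'+2(2^q-2)\le S+2(2^q-1).$$

Put $r=2^{q/2}$. If $S\ge2(r+1)$, then $\|\psi_j\|_q^q\le S+2(r^2-1)\le rS$ for all $j$. If $2\le S\le2(r+1)$, then for all $j$

$$\frac{\|\phi_j\|_q^q}{S}\le\frac1S+\frac S4\le\frac1{2(r+1)}+\frac{r+1}2\le r,$$

where the last step is equivalent to $r^2\ge2$. This proves the claim.

Call the chosen sequence $\chi_j$, and put $h_j=(\chi_{j-1}-\chi_j)/2$. Then $\sum_jh_j=h$ and $\mathbb E[h_jg_j]=0$. By Hölder's inequality,

$$\|h\|_qD_p=\sum_j\mathbb E[h_j(f-g_j)]\le\|h\|_q\sum_jw_j\|f-g_j\|_p,$$

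where $w_1=w_d=(1+\sqrt2)/2$ and all other $w_j$ equal $\sqrt2$. The weights sum to $1+\sqrt2(d-1)$. Average this bound over the cyclic orders of the coordinates, and use $\frac1d\sum_j\|f-g_j\|_p\le\delta_p$. □

*Proof of Proposition 4.* For $p\le4/3$ use Lemma 7. For $4/3\le p\le2$, the constant in Lemma 6 is at most

$$(2d-1)^{1/2}d^{1/4}\le\sqrt2\,d^{3/4}\le1.08\,d\le\rho_d.$$

For $p\ge2$ use Lemma 8, noting that $\rho_d=1+\sum_{j=1}^{d-1}2^{j/d}\ge1+\sqrt2(d-1)$ by AM–GM. □

### 3.3 Hardness of improving the constant

**Theorem 9.** *Let $p=1$, and fix $d\ge3$ and $0<\epsilon<1$.*

*(i) There is an instance with $(1+\epsilon)$-approximate partitions $\mathcal I_1,\dots,\mathcal I_d$ such that $\mathrm{cost}(\mathcal I)>(\rho_d-\epsilon)\,\mathrm{OPT}$. Hence no smaller constant can replace $\rho_d$ in Theorem 3.*

*(ii) When $k_1,\dots,k_d$ are part of the input, it is NP-hard to approximate OPT within a factor $\rho_d-\epsilon$. This holds even if the input includes a $(1+\epsilon)$-approximate partition of every dimension.*

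#### The starting problem

A *label system* consists of disjoint vertex sets $Q_1,\dots,Q_d$, a set of edges $E\subseteq Q_1\times\cdots\times Q_d$, and maps $\pi_{e,i}:[L]\to[R]$. We require the $i$-th vertex of a uniformly random edge to be uniform in $Q_i$.

A *labeling* gives each vertex $v$ a label $\ell(v)\in[L]$. It is *unanimous* on $e=(v_1,\dots,v_d)$ if the values $\pi_{e,i}(\ell(v_i))$ are all equal. It has a *collision* on $e$ if at least two of them are equal. The following lemma is a form of Feige's multi-prover system [F98].

**Lemma 10.** *For every $\eta>0$ there are $L,R$ such that it is NP-hard to distinguish the following two kinds of label systems.*

- *Yes: some labeling is unanimous on every edge.*
- *No: every labeling has collisions on at most an $\eta$ fraction of the edges.*

*Proof.* A Label Cover instance is a simple biregular bipartite graph with a map $\sigma_{ab}:\Sigma\to\Sigma'$ on each edge $ab$. An assignment of letters satisfies $ab$ if $\sigma_{ab}$ maps the letter of $a$ to the letter of $b$. For every $\eta'>0$ there are alphabets for which it is NP-hard to decide whether all edges can be satisfied or at most an $\eta'$ fraction can [ALMSS98, R98, F98].

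For each $d$-tuple of graph edges $a_1b_1,\dots,a_db_d$, create an edge whose $i$-th vertex is $(a_1,\dots,a_{i-1},b_i,a_{i+1},\dots,a_d)$. Distinct tuples give distinct edges, and the marginals are uniform. A label assigns a letter to each component of a vertex. The map $\pi_{e,i}$ sends it to $(\Sigma')^d$ by applying $\sigma_{a_sb_s}$ in each position $s\neq i$.

A satisfying assignment gives a unanimous labeling. For the converse, fix a labeling, indices $i\ne j$, and all graph edges except the $i$-th. In position $i$, the label of the $j$-th vertex gives a letter depending only on $a_i$, and the label of the $i$-th vertex gives a letter depending only on $b_i$. A collision between $i$ and $j$ forces these letters to satisfy $a_ib_i$. So we may take $\eta'=\eta/\binom d2$. □

#### The construction

Put $b=2^{-1/d}$, so that $(1-b)/b=1/\rho_d$. Given a small $\xi>0$, choose constants in the following order:

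- $\beta\in(0,b)$ with $(1-\beta)/\beta\le1/\rho_d+\xi$;
- a positive integer $m$ with $(\beta/b)^m\le\xi$;
- $\eta>0$ with $m\eta\le2^{-m}\xi$;
- once $L$ and $R$ are fixed, an integer $N$ with $d\,m^{L+1}/N\le2^{-m}\xi$.

Let $x=(x_1,\dots,x_d)$ with $x_i\in[N]^L$, let $e\in E$, and let $r\in[R]$. The *$r$-th view* of $x$ on $e$ consists of $r$, the set of positions $(i,\ell)$ with $\pi_{e,i}(\ell)=r$, and the values $x_{i,\ell}$ in those positions. A *table* $t$ assigns a bit to every possible view. Let $F_e^t(x)$ be the product of the bits of the $R$ views of $x$. In a *random table* the bits are independent, and each is 1 with probability $\beta$.

To make the reduction deterministic we use a two-source extractor, in the manner of [CG88]. For every $\zeta>0$ there are an integer $W$ and a map $\omega$ from $[W]^2$ to tables with the following property. For all $S,S'\subseteq[W]$ and every table $t$,

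$$\Big|\,|\omega^{-1}(t)\cap(S\times S')|-\Pr(t)\,|S||S'|\,\Big|\le\zeta W^2,\tag{8}$$

where $\Pr(t)$ is the probability of $t$ as a random table. Indeed, take the values of $\omega$ to be independent random tables. By Hoeffding's inequality each condition fails with probability at most $2e^{-2\zeta^2W^2}$, and there are only $O(4^W)$ conditions. We choose the constant $\zeta$ below. The map $\omega$ then has constant size and is built into the reduction.

The indices of dimension $i$ are the triples $(v_i,w_i,x_i)\in Q_i\times[W]\times[N]^L$, and $k_i=n_i/N$. The indices with a common $(v_i,w_i)$ form a *group*. A product of $d$ groups is a *cell*. Number the cells consecutively and put $M=n_1\cdots n_d+1$. On the cell with number $\nu$, define

$$A=\begin{cases}M\nu+F_e^{\omega(w_1,w_2)}(x)&\text{if }e=(v_1,\dots,v_d)\in E,\\ M\nu&\text{otherwise.}\end{cases}$$

The array has polynomial size. A *normalized* cost is a cost divided by $Z=\beta^R|E|W^dN^{dL}$.

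A labeling $\ell$ defines *line partitions*. Each group $(v,w)$ is split into the $N^{L-1}$ lines of $[N]^L$ along which only coordinate $\ell(v)$ varies. This uses exactly $k_i$ clusters in dimension $i$.

**Lemma 11.** *The normalized costs satisfy the following.*

*(a) Every line partition has one-sided cost at most $1/\rho_d+2\xi$. If the labeling is unanimous on all edges, its line partitions form a co-clustering of cost at most $1/\rho_d+2\xi$.*

*(b) Every partition of dimension $i$ into at most $k_i$ clusters has one-sided cost at least $1/\rho_d-4\xi$.*

*(c) For a No system, every co-clustering has cost at least $1-4\xi$.*

*(d) For the system with one edge, $L=R=d$ and identity maps, the line partitions of the labeling $\ell(v_i)=i$ form a co-clustering of cost at least $1-4\xi$.*

*Proof.* We treat a one-sided partition as a co-clustering with singletons in the other dimensions. If a cluster meets two groups, then some block has two entries differing by at least $M-1\ge Z$, and all the lower bounds hold. So assume that every cluster lies in a group. Then the offsets $M\nu$ play no role, and only cells of edges contribute.

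*Passing to random tables.* Define the *ideal cost* by replacing the table in each cell by a random table and taking the expected cost, with the partitions held fixed. Let $T$ be the number of partitions of $[N]^L$, and let $T'$ be the number of tables.

Fix $e$ and $w_3,\dots,w_d$. The pairs $(w_1,w_2)$ fall into at most $T^2$ rectangles, on each of which the partition of the cell is the same. A cell costs at most $N^{dL}$. So by (8), the normalized true and ideal costs differ by at most $T^2T'\zeta/\beta^R$. Choose $\zeta$ to make this at most $\xi$. It remains to bound ideal costs.

*Upper bounds.* In both cases of (a), at most one of the $R$ views varies within a block. Approximate the block by the product of the bits of the other $R-1$ views. An entry is wrong with probability $\beta^{R-1}(1-\beta)$. The normalized ideal cost is therefore at most $(1-\beta)/\beta$, which proves (a).

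*Lower bounds.* Let $J=\{i\}$ in case (b), and $J=[d]$ in cases (c) and (d). Choose $e$, $w_1,\dots,w_d$ and a point $x^0$ of the resulting cell uniformly. Independently choose a random table $t$. Write $F=F_e^t$, and let $\theta$ be the fraction of ones of $F$ in the block containing $x^0$.

The $\ell_1$ cost of a 0–1 block is the smaller of its numbers of zeros and ones. Charging this cost equally to the ones shows that the normalized ideal cost equals

$$\mathbb E\Big[\min\Big(1,\frac{1-\theta}\theta\Big)\ \Big|\ F(x^0)=1\Big].\tag{9}$$

Draw $x^1,\dots,x^m$ independently and uniformly from the block of $x^0$. Let $Y$ be the number of distinct views of these points that are not views of $x^0$. The event $F(x^0)=1$ has probability $\beta^R$ whatever the cell and the points are, so conditioning on it does not change their distribution. Hence

$$\mathbb E[\theta^m\mid F(x^0)=1]=\mathbb E\beta^Y.$$

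For $i\in J$ and $s\in[m]$, let $\ell_i^s$ be the first coordinate $\ell$ with

$$x^s_{i,\ell}\notin\{x^0_{i,\ell},\dots,x^{s-1}_{i,\ell}\}.$$

If there is none, say that $(i,s)$ *fails*, and put $\ell_i^s=1$. Given the earlier points, at most $m^L$ values of $x_i^s$ cause failure. The index $(v_i,w_i,x_i^0)$ is uniform, so the reciprocal of the size of its cluster has expectation at most $k_i/n_i=1/N$. Thus the probability that some pair fails is at most $d\,m^{L+1}/N\le2^{-m}\xi$.

Suppose that no pair fails and that, for each $s$, the values $\pi_{e,i}(\ell_i^s)$ with $i\in J$ are distinct. Then each $x^s$ has at least $|J|$ views not seen earlier, so $Y\ge m|J|$. We check distinctness in each case.

- In case (b) it is automatic.
- In case (d) it holds whenever no pair fails, because then $\ell_i^s=i$.
- In case (c), fix $s$. Given $e$, the labels $\ell_1^s,\dots,\ell_d^s$ are independent, and the law of $\ell_i^s$ depends only on $v_i$. They are therefore distributed as the labels that a random labeling, chosen independently of $e$, puts on $e$. A collision has probability at most $\eta$. Over all $s$ the probability is at most $m\eta\le2^{-m}\xi$.

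In every case $\mathbb E\beta^Y\le\beta^{m|J|}+2\cdot2^{-m}\xi$. Since $b^{-m|J|}\le2^m$, Markov's inequality gives

$$\Pr\big[\theta>b^{|J|}\ \big|\ F(x^0)=1\big]\le(\beta/b)^{m|J|}+2\xi\le3\xi.$$

When $|J|=1$, it follows that (9) is at least $(1-3\xi)(1-b)/b=(1-3\xi)/\rho_d$. When $|J|=d$ we have $b^d=1/2$, so (9) is at least $1-3\xi$. Subtracting $\xi$ proves (b), (c) and (d). □

*Proof of Theorem 9.* Choose $\xi<1/(4\rho_d)$ so small that

$$\frac{1/\rho_d+2\xi}{1/\rho_d-4\xi}\le1+\epsilon\qquad\text{and}\qquad\frac{1-4\xi}{1/\rho_d+2\xi}>\rho_d-\epsilon.$$

By parts (a) and (b) of Lemma 11, the line partitions of any labeling are $(1+\epsilon)$-approximate.

For (i), take the system and partitions of part (d). A constant labeling is unanimous, so $\mathrm{OPT}\le(1/\rho_d+2\xi)Z$. The given partitions cost at least $(1-4\xi)Z$.

For (ii), apply the construction to the systems of Lemma 10, and supply the line partitions of an arbitrary labeling. Yes systems have $\mathrm{OPT}\le(1/\rho_d+2\xi)Z$ by part (a). No systems have $\mathrm{OPT}\ge(1-4\xi)Z$ by part (c). A $(\rho_d-\epsilon)$-approximation would distinguish the two. □

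## 4 Other questions on Co-Clustering

For each $d\ge3$, Theorems 3 and 9 identify the best constant that is valid for all $\ell_p$ norms at once, and they show that $p=1$ is a worst case. For an individual $p>1$ the constant can be smaller. Lemmas 6 and 8 pass through the proof of Theorem 3 unchanged, and give the ratios $(2d-1)^{2/p-1}d^{1-1/p}\alpha$ for $p\le2$ and $(1+\sqrt2(d-1))\alpha$ for $p\ge2$. We have not determined the best constant as a function of $p$.

Our lower bounds concern $\alpha$ close to 1. They do not decide whether a polynomial-time algorithm must lose the full product of $\rho_d$ and the best ratio achievable for one-sided clustering. The reduction also uses a growing number of clusters, so it gives no hardness for constant $k_1,\dots,k_d$.
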